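# Slow Emergence of Information Transfer under Simultaneous Best Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-way flow game of Bala and Goyal with link cost $0<c<1$, best response learning with inertia leads almost surely to the efficient network, a circle. We show that this takes superpolynomial time. Suppose that the $n$ players break ties uniformly and revise independently, with probabilities in $[\nu,1-\nu]$ for a fixed $\nu>0$. Then there are $\alpha,\delta>0$ such that, for large $n$ and *every* initial network other than a circle, with probability at least $\delta$ no circle forms within $\exp(n^\alpha)$ periods. From the empty network this probability tends to one. The bound applies in particular to a circle that admits a newcomer and to two circles that meet. If instead one randomly chosen player revises at a time, a circle forms from every initial network within $O(n^2\log n)$ expected steps. In the worst case this is optimal up to the logarithm.

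*Keywords:* Information, network formation, best response dynamics, speed of learning, metastability.

## 1. Introduction and background

A community of inquirers has to settle who will listen to whom. Huttegger and Skyrms [9] asked how sophisticated its members must be to settle this well. Their test case is the one-way flow game of Bala and Goyal [1], in which the efficient arrangement is a circle. They found reinforcement learning unreliable, and concluded that simple learning by best responses is enough.

For groups of arbitrary size, this conclusion rests on a theorem of Bala and Goyal, quoted as Theorem 5.1 in [9]: players who best respond to the previous period, with some inertia, reach a circle almost surely. The theorem gives no time bound, although Bala and Goyal describe the convergence as rapid on the evidence of simulations with small groups. Time matters to the argument of [9], since reinforcement learning is there judged by what it achieves within a physically meaningful horizon. Huttegger and Skyrms also suggest a route to large circles such as the Kula Ring: small circles might take in new members, or merge when they meet. They leave this model unexplored.

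In this paper we apply the same standard of time to best responses. We assume throughout that $0<c<1$ and that ties are broken uniformly. Our main result (Theorem 4.1) says that if revision probabilities are bounded away from $0$ and $1$, then in a large group the expected time to reach a circle is at least $\delta\exp(n^\alpha)$ from every other network. Starting one link away from a circle does not help, and neither does gradual growth. Our second result (Theorem 5.2) identifies the source of the difficulty. The same players need only $O(n^2\log n)$ revisions on average if they take turns.

The gap between the long run and the medium run has been stressed by Ellison [7] and, for networks, by Pemantle and Skyrms [13]. Hart and Mansour [8] prove exponential lower bounds for uncoupled learning, but these concern worst-case games. For one-way flow games, Derks et al. [4] prove almost sure convergence of one-at-a-time local revisions. In a related game with link budgets, Laoutaris et al. [11] show that sequential best responses produce a connected network in $O(n^2)$ steps. Less demanding learning rules for information networks are studied in [2, 10], and the experiments of Choi et al. [3] find that efficiency under one-way flow falls with group size. We know of no earlier superpolynomial lower bound for the Bala-Goyal dynamics in this game. The general idea of our proof, that a population with a tendency to grow survives very long in a finite system, is familiar from the contact process [6].

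Section 2 defines the learning rules and Section 3 the game. Sections 4 and 5 prove the two results. Section 6 discusses their significance and their limits.

## 2. Two models of best response learning

### Preliminaries

The players form the set $V=\{1,\dots,n\}$, and $G_t$ is their strategy profile at time $t=0,1,\dots$. Period $t$ leads from $G_t$ to $G_{t+1}$. A player who *revises* in period $t$ adopts a pure best response to $G_t$, drawn uniformly from all of them and independently of the other players. A player who does not revise keeps her strategy.

### Simultaneous revision

In each period, player $y$ revises with probability $\nu_y$, independently of everything else. This is the best response dynamics with inertia of [1, 9], with uniform tie-breaking. We fix $\nu\in(0,1/2]$ and assume
$$\nu\le\nu_y\le1-\nu\quad\text{for all }y.\tag{1}$$

### Taking turns

In each period one player is selected uniformly at random, and she alone revises.

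## 3. The information transfer game

A strategy of $y$ is a set of other players whom she *visits*. A profile is thus a directed graph, or *network*, with a link $y\to v$ for each visit. The payoff of $y$ is the number of other players she can reach along directed paths, minus $c$ times the number of her visits. Here $0<c<1$.

A network is *connected* if everyone reaches everyone. It is *minimal* if it is connected and ceases to be so when any link is deleted. A *circle* is a network consisting of one directed cycle through all players. Only a circle gives everyone the largest possible payoff, $n-1-c$. Let $\tau$ be the first time at which $G_t$ is a circle.

**Proposition 3.1** (Bala and Goyal [1]). *The pure Nash equilibria are the minimal networks, and the strict ones are the circles. Under simultaneous revision, $\tau<\infty$ almost surely.*

A *source* of a directed graph is a strongly connected component that has no visitor from outside. A *$y$-source* of $G$ is a source of the graph $G-y$ obtained by deleting $y$. It is *nontrivial* if it has at least two vertices.

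**Lemma 3.2.** *The best responses of $y$ are the sets consisting of one vertex from each $y$-source. Hence a revising player makes one uniform draw from each of her sources, independently.*

*Proof.* If $y$ fails to reach someone, one more visit gains at least $1-c>0$. So a best response reaches everyone, with as few visits as possible. A set of visits reaches everyone exactly when it meets each source of $G-y$. ■

A vertex is *private* if it has exactly one visitor, and it is then a *child* of that visitor. It is *shared* if it has at least two visitors. Let $L(G)$ be the number of childless players. Different players have different children, so at most $L(G)$ vertices are not private. A circle has $L=0$.

**Lemma 3.3.** *Let $C$ be a $y$-source.*

(a) *Every visitor of a vertex of $C$ lies in $C\cup\{y\}$. Either $y$ visits a vertex of $C$, or $C$ is a source of $G$. Every source of $G$ that does not contain $y$ is a $y$-source.*

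(b) *If $v$ is a child of $u$, then $\{v\}$ is a $u$-source, so $u$ keeps this link when she revises. If $C$ is nontrivial and contains $v$, it contains $u$. A one-element $y$-source consists of a child of $y$ or of an unvisited vertex.*

(c) *If $y\ne y'$ both visit $z$, and $z$ lies in $C$ and in a $y'$-source $C'$, then $C\cup C'$ is a source of $G$.*

*Proof.* Parts (a) and (b) follow from the definitions. In (c), part (a) gives $y'\in C$ and $y\in C'$. So $C\cup C'$ has no outside visitor. It is strongly connected because both sets contain $z$. ■

## 4. Information transfer by simultaneous revision

**Theorem 4.1.** *For every $\nu\in(0,1/2]$ there are $\alpha,\delta>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $0<c<1$, under simultaneous revision with uniform tie-breaking and probabilities satisfying (1).*

(a) *If $G_0$ is not a circle, then $\mathbb P(\tau>\exp(n^\alpha))\ge\delta$.*

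(b) *If $L(G_0)\ge\sqrt n$, or if $G_0$ consists of two disjoint cycles of length at least $\sqrt n$, then*
$$\mathbb P(\tau>\exp(n^\alpha))\ge1-\exp(-n^\alpha).$$

Part (b) covers the empty network, the complete network and the star.

The mechanism is easy to describe. Near a circle, a childless player $y$ is typically indifferent among very many partners. She picks one, $z$, who already has a visitor $y'$. Now either visitor can leave $z$ to the other. If one of them revises first, she moves on and the situation repeats elsewhere. If both revise at once, both move on. Thus wandering players multiply, and one disappears only by hitting one of a few special vertices.

Two things complicate this picture. A player may be confined to a small source, where special vertices are easy to hit. Also, an abandoned vertex attracts all revising players and may suspend the wandering. The proof has to control both effects.

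### Tame networks

Put
$$r=4+\lceil8/\nu^2\rceil,\qquad k=\lfloor n^{3\alpha}\rfloor,\qquad Q=k^{40},$$
$$\lambda_j=Q^{2(r+1-j)},\qquad b_j=(\nu/2)^jk^2\qquad(0\le j\le r),$$
$$A=\lceil10\nu^{-1}\ln k\rceil,\qquad B=\lceil\nu^{-1}\ln(k^{12}\lambda_0)\rceil.$$
Each of $\lambda_0$, $(2/\nu)^A$ and $\nu^{-B}$ is bounded by a power of $k$ whose exponent depends only on $\nu$. We choose $\alpha$ so small that all three are at most $n^{1/4}$ for large $n$. From now on $n$ is large; in particular $b_r\ge k$.

An event is *overwhelmingly likely* if it fails with probability at most $\exp(-\kappa\sqrt k)$, where $\kappa>0$ depends only on $\nu$. This property is preserved under intersections of polynomially many events. We use Chernoff bounds without comment, and write $G'$ for the network that follows $G$.

A source of $G$ is *major* if it has at least $n-k^2$ vertices, and *minor* otherwise. Let $M=M(G)$ be the union of the minor sources. Call $G$ *tame* if
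$$L(G)\le k\quad\text{and}\quad|M(G)|\le k^2.$$
Circles are tame.

**Lemma 4.2.** *Suppose that at most $2N$ balls are thrown independently. Each lands in at most one of $N$ bins, and in any given bin with probability at most $1-\nu/2$. Let $\sigma=\nu^4/32$. With probability at least $1-\exp(-\sigma^2N)$, at least $\sigma N$ bins stay empty.*

*Proof.* By convexity, $1-q\ge(\nu/2)^{2q}$ for $0\le q\le1-\nu/2$. So a bin that receives $x$ balls on average stays empty with probability at least $(\nu/2)^{2x}$. By Jensen's inequality, the expected number of empty bins is at least $(\nu/2)^4N=2\sigma N$. Moving one ball changes their number by at most one. The bounded differences inequality [12] now gives the claim. ■

**Lemma 4.3.**

(a) *If $L(G)>k$, it is overwhelmingly likely that $L(G')\ge k^{3/4}$.*

(b) *If $L(G)\le k$ but $G$ is not tame, it is overwhelmingly likely that $L(G')>k$.*

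*Proof.* (a) Let $m=\lfloor k^{3/4}\rfloor$. If $L(G')\le m$, there is a set $Z$ of $m$ vertices such that the vertices outside $Z$ are children of distinct players in $G'$. Call this event $E_Z$. There are at most $n^m$ choices of $Z$, so it suffices to show that $\mathbb P(E_Z)$ is exponentially small in $k$.

Links to children are kept. Hence we may assume that in $G$ nobody has two children outside $Z$. In $G$, let $U$ be the set of non-private vertices outside $Z$, and let $Y$ be the set of players with no child outside $Z$. Then $|U|+m=|Y|>k$, so $|U|\ge k/2$ and $|Y|\le2|U|$.

If some vertex of $U$ is unvisited, every other player who revises will visit it. Then $\mathbb P(E_Z)\le n(1-\nu)^{n-2}$.

Otherwise all vertices of $U$ are shared. Say that $y\in Y$ throws a ball into $u\in U$ if $u$ is the only vertex outside $Z$ that she visits in $G'$. Since $\{u\}$ is not a $y$-source, this has probability at most $1-\nu/2$. On $E_Z$ no bin is empty. Lemma 4.2 gives $\mathbb P(E_Z)\le\exp(-\sigma^2k/2)$.

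(b) Suppose that some minor source $S$ has more than $k^2$ vertices. All but $k$ of them are private, and more than $k^2$ players lie outside $S$. Reveal the choices of these players one at a time. Until more than $k$ private vertices of $S$ have been chosen, each player chooses a new one with probability at least $\nu/2$. So it is overwhelmingly likely that more than $k$ vertices become shared.

If there is no such source, each of the more than $k^2$ vertices of $M$ is chosen by each of at least $n-k^2$ players independently, with probability at least $\nu/k^2$. It is overwhelmingly likely that all these vertices become shared. ■

Let $G$ be tame. A $y$-source is *proper* if it is not a minor source of $G$. So a proper $y$-source is either visited by $y$ or is the unique major source. Call $y$ a *starter* if she has no proper source, or has one of size at least $\lambda_0$. Let $\rho(G)$ be the number of players who are starters or lie in $M$. A circle has $\rho=0$.

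**Lemma 4.4.** *Let $G$ be tame.*

(a) *Either $G$ has at least $\rho(G)/2$ starters, or it is overwhelmingly likely that $G'$ is not tame or has at least that many starters.*

(b) *If $L(G)\ge k^{3/4}$ and $\rho(G)<2\sqrt k$, it is overwhelmingly likely that $G'$ is not tame or has $\rho(G')\ge2\sqrt k$.*

(c) *If $G$ is not a circle and $\rho(G)=0$, then with probability at least $\nu^2/2$, $G'$ is not tame or has $\rho(G')\ge1$.*

*Proof.* In a tame network, say that $y$ *holds* $z$ if she visits $z$ and $z$ lies in a proper $y$-source of size less than $\lambda_0$. A player who is not counted by $\rho$ has at least one proper source, and holds a vertex in each. These vertices lie outside $M$, because she does. By Lemma 3.3(c), no vertex outside $M$ is held by two players.

(a) Suppose that $|M(G)|\ge\rho(G)/2$. It is overwhelmingly likely that each vertex of $M(G)$ has at least $n/k^3>\lambda_0$ visitors in $G'$. If $G'$ is tame, these vertices lie outside $M(G')$ and are not held. The non-starters outside $M(G')$ hold distinct vertices outside $M(G')$. Hence $G'$ has at least $|M(G)|$ starters.

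(b) Let $Y$ be the set of players who are not counted by $\rho(G)$ and have exactly one proper source. Counting held vertices gives $|Y|\ge n-2\rho(G)$. Let each $y\in Y$ draw a vertex $f(y)$ from her proper source before it is decided who revises. If she revises, she visits only $f(y)$ and vertices of $M(G)$.

Let $U$ be the set of vertices that are not children of members of $Y$. Then $|U|\ge L(G)$. A member with a child draws that child. There are at most $L(G)$ childless members, and each draws from a nontrivial source. By Lemma 4.2, it is overwhelmingly likely that $f$ misses at least $\sigma k^{3/4}$ vertices. In that case $Y$ contains at least $(\sigma k^{3/4}-4\sqrt k)/2$ disjoint pairs of players with equal values of $f$.

It is then overwhelmingly likely that both players revise in at least $s=\lceil4\sqrt k\rceil$ of these pairs. In $G'$, the $2s$ players of $s$ such pairs together visit at most $s+2\sqrt k$ vertices. If $G'$ is tame, at most that many of them escape being counted by $\rho(G')$. So $\rho(G')\ge s-2\sqrt k\ge2\sqrt k$.

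(c) Now $Y=V$ and $M$ is empty. If $L(G)$ were $0$, then $G$ would be a disjoint union of cycles, each of them a source, and hence a circle. So some player draws from a nontrivial source, and $f$ is injective with probability at most $1/2$. If $f$ is not injective, two players with the same value both revise with probability at least $\nu^2$. They then visit only this one vertex, so one of them is counted by $\rho(G')$ if $G'$ is tame. ■

### Clear stretches

Suppose that $G_0$ is tame. Select one child for each player who has a child. The selected links divide $V$ into $L(G_0)$ paths and some cycles. Each cycle is a source, so there are at most $k^2+1$ cycles. Cut each cycle open, and renumber the players consecutively along the resulting paths. Intervals below are intervals of integers.

*Mark* the first vertex of each path. From then on, mark every vertex that becomes non-private. Marks are never removed. By Lemma 3.3(b), an unmarked vertex $v$ has $v-1$ as its only visitor, and
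$$\text{a nontrivial $y$-source that contains an unmarked $v$ contains $v-1$.}\tag{2}$$

Until the end of Proposition 4.8 we consider only times $t\le k^5$ such that $G_0,\dots,G_t$ are tame. There are then at most $k^7$ marks. They divide $V$ into *segments*, each beginning with its only mark. By (2), a nontrivial $y$-source is a union of initial parts of segments.

A *probe* is a draw by a revising player from a nontrivial proper source. Call period $t$ *regular* if the following hold for every vertex $h$ and every interval $I\subseteq V$.

- **(R1)** If $h$ has at least $k$ visitors in $I$ at time $t$, at least a fraction $\nu/2$ of them do not revise.
- **(R2)** If $h\in M(G_t)$ and $|I|\ge k^5$, then $h$ has at least $|I|/k^3$ visitors in $I$ at time $t+1$.

By (1) and Lemma 3.2, each period is overwhelmingly likely to be regular.

For $1\le j\le r$, call $z$ *$j$-clear* if two conditions hold:

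- the interval $(z,z+Q\lambda_j]$ lies in $V$ and is unmarked;
- for each $l$ with $j\le l\le r$, every marked vertex that has a visitor in $[z,z+\lambda_l]$ has at least $b_j$ visitors in $(z+\lambda_l,z+Q\lambda_l]$.

A player is *$j$-attached* to $z$ if she visits $z$, and every other vertex that she visits has at least $b_j$ visitors in $(z,z+Q\lambda_r]$.

These conditions keep players out of small sources, as the next lemma shows.

**Lemma 4.5.** *Let $z$ be $j$-clear at time $t$, and let $J=[z,z+\lambda_j]$.*

(a) *For any $y$, a nontrivial $y$-source that meets $J$ contains $J$. No minor source meets $J\setminus\{z\}$.*

(b) *For $a\in J$, the only proper $a$-source is $\{a+1\}$.*

(c) *If $z$ is shared and $y$ is $j$-attached to $z$, then every proper $y$-source contains $J$. So there is at most one.*

(d) *Suppose that $j<r$, period $t$ is regular, and no probe lands in $(z,z+Q\lambda_{j+1}]$. Then $z$ is $(j+1)$-clear at time $t+1$, and a $j$-attached player who has not revised is $(j+1)$-attached.*

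*Proof.* (a) Let $C$ be such a source. By (2), $C\cap J=[z,a]$ for some $a$. Suppose that $a<z+\lambda_j$. Since $C$ is strongly connected, $a$ visits some $h\in C$. As $h\ne a+1$, this vertex is marked. It therefore has a visitor other than $y$ in $(z+\lambda_j,z+Q\lambda_j]$. That visitor lies in $C$, and (2) gives $a+1\in C$, a contradiction.

A minor source is a $y$-source for any $y$ outside it. It is too small to contain $J$, and if it has only one vertex, that vertex is unvisited and hence marked.

(b) The major source cannot be an $a$-source: it would meet $J$, and so contain $a$ by (a). Any other proper $a$-source $C\ne\{a+1\}$ contains a marked vertex visited by $a$. Hence $C$ contains that vertex's visitors in $(z+\lambda_j,z+Q\lambda_j]$, and by (2) it contains $a+1$. This is impossible, since $\{a+1\}$ is itself an $a$-source.

(c) By (a), it suffices to show that a proper $y$-source $C$ is nontrivial and meets $J$. This is clear if $C$ is major. Otherwise $y$ visits some $h\in C$. If $h=z$, then $C$ also contains another visitor of $z$. If $h\ne z$, then $C$ contains at least two vertices of $(z,z+Q\lambda_r]$, and hence contains $z$ by (2).

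(d) The interval $(z,z+Q\lambda_{j+1}]$ lies in $J\setminus\{z\}$. It receives no probe and meets no minor source, so it stays unmarked.

Let $l\ge j+1$, and suppose that $a\in[z,z+\lambda_l]$ visits a marked vertex $h$ at time $t+1$. Then $h\ne a+1$. If $a$ has not revised, $h$ was already marked at time $t$, and (R1) supplies the required visitors. If $a$ has revised, then $h\in M(G_t)$ by (b), and (R2) supplies them. The statement about attachment follows from (R1). ■

**Lemma 4.6.**

(a) *There are at most $2k^{14}$ probes in a period.*

(b) *Let $C$ be a $y$-source with $|C|\ge\lambda_i$, where $0\le i<r$. For all but a fraction $k^{10}/Q$ of the vertices $z\in C$, both $z$ and $z-1$ are $(i+1)$-clear.*

*Proof.* (a) At most $k^2$ players draw from the major source. For any other probe, the player $y$ visits a vertex $h$ of the source $C$ from which she draws. This vertex is shared, hence marked. Moreover, $y$ is the last visitor of $h$ in her segment. Indeed, a later one would lie in $C$, and (2) would put her child $y+1$ into $C$. So $y$ and $C$ are determined by a mark and a segment.

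(b) The first condition of $(i+1)$-clearness fails for at most
$$(k^7+1)Q\lambda_{i+1}\le2k^7|C|/Q$$
vertices.

For the second condition, fix a mark $h$ and an index $l\ge i+1$. Call $z$ *bad* if $h$ has a visitor in $[z,z+\lambda_l]$ but fewer than $k^2$ visitors in $(z+\lambda_l,z+Q\lambda_l]$. Consider an interval of length $(Q-1)\lambda_l$, and let $z_0$ be its first bad vertex. For every bad $z>z_0+\lambda_l$ in this interval, $[z,z+\lambda_l]$ contains one of the fewer than $k^2$ visitors of $h$ in $(z_0+\lambda_l,z_0+Q\lambda_l]$. So the interval contains at most $k^2(\lambda_l+1)$ bad vertices.

Now $C$ is a union of at most $k^7$ intervals, and $|C|\ge Q^2\lambda_l$. Thus $C$ is covered by at most $2|C|/(Q\lambda_l)$ intervals of the above length, and contains at most $4k^2|C|/Q$ bad vertices. Summing over $h$ and $l$, at most $(2k^7+4rk^9)|C|/Q$ vertices of $C$ are not $(i+1)$-clear. Finally, $z-1\in C$ for all but $k^7$ vertices $z\in C$. ■

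### Quiet periods

Call a tame network *quiet* if it has a minor source and all $y$-sources, for all $y$, have fewer than $\lambda_0$ vertices. Wandering is suspended in a quiet network. This cannot go on for long, because abandoned vertices are taken up by players who already have a child.

**Lemma 4.7.** *Fix $s\le k^5-k^3$, and condition on tame networks $G_0,\dots,G_s$. It is overwhelmingly likely that one of $G_s,\dots,G_{s+k^3}$ is not quiet.*

*Proof.* Call $u<n$ *deep* if $[u-(k^3+1)\lambda_0,u+1]$ has no mark at time $s$. All but $k^{11}\lambda_0$ players are deep. A vertex can become marked only if it lies in a nontrivial $y$-source for some $y$. While the network is quiet, (2) shows that such a vertex lies less than $\lambda_0$ positions after an existing mark. Consequently, for as long as the network stays quiet, up to time $s+k^3$, a deep $u$ lies in no nontrivial $y$-source and $u+1$ stays unmarked.

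Divide the $k^3$ periods into $k^2$ trials of $k$ periods each. If the network is quiet at the start $t$ of a trial, choose $h\in M(G_t)$. Let $W$ be the set of visitors of $h$ in $G_{t+1}$, and consider the first revision of each member of $W$ after period $t$. The trial *succeeds* if

1. all members who are not deep revise within $B$ periods, while at least two other members do not; and
2. one member revises strictly later than all the others, and the others have revised by the end of the trial.

It is overwhelmingly likely that $|W|\ge n/k^3$. Since $k^{11}\lambda_0(1-\nu)^B\le1/k$ and $\nu^Bn/k^3\ge k$, condition 1 has probability $1-o(1)$.

Whenever at least two members have yet to revise, the probability that exactly one is left after the next period is at least $2\nu$ times the probability that none is left. So there is a unique last member with probability at least $2\nu/(1+2\nu)\ge\nu$. The time limit in condition 2 is exceeded with probability at most $n(1-\nu)^{k-1}$. Thus each trial succeeds with conditional probability at least $\nu/2$. It is therefore overwhelmingly likely that either quietness ends or more than $k$ trials succeed.

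Suppose that the network stays quiet, and consider a successful trial. As long as two members of $W$ have yet to revise, $h$ has two deep visitors. Then $h$ lies in no $y$-source at all, so nobody who revises visits it. Hence $h$ becomes the child of a deep player $u$. After that, $h$ lies in no $y$-source with $y\ne u$. So it remains a child of $u$ and is not chosen in a later trial. Since $h$ is marked, it differs from $u$'s child $u+1$.

Every player with a child therefore has a child other than the vertices $h$ of the successful trials. It follows that $L(G_{s+k^3})$ is at least the number of successes. More than $k$ successes would contradict tameness. ■

### A branching population

**Proposition 4.8.** *There is $\delta_0>0$, depending only on $\nu$, with the following property. If $G_0$ is tame and has a starter, then with probability at least $\delta_0$ the process reaches a network that is not tame before it reaches a circle. If $G_0$ has at least $\sqrt k$ starters, this is overwhelmingly likely.*

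*Proof.* We follow the process for $k^5$ periods, stopping earlier if a period is not regular or a network is not tame. It is overwhelmingly likely that we meet no irregular period. Put
$$w_j=\max\{0,\ 1+(4-j)\nu^2/8\}.$$
Thus $w_2=1+\nu^2/4$, $w_4=1$, and $w_j=0$ for $j\ge r$.

We maintain a list of *particles*, initially empty. Each particle has one or two players as *members*, and no player belongs to two particles. There are three kinds.

- A *drifter* is a player who last revised in one of the preceding $A$ periods and had no proper source at that time. Its value is $1$.
- A *contest of level $j$*, where $2\le j<r$, consists of a $j$-clear vertex and two players $j$-attached to it. Its value is $w_j$.
- A *seed* consists of a shared $2$-clear vertex and one player $2$-attached to it. Its level is $2$ and its value is $\nu/2$.

The vertex of a contest or seed is called its *site*. Let $\Psi_t$ be the total value of the list at time $t$.

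*Step 1: The sources of members.* Let $y$ be a drifter who visits $h$. Then $h$ lay in a minor source when she revised. By (R2) and repeated use of (R1), $h$ still has at least $(\nu/2)^A\sqrt n/k^3\ge k$ visitors in every interval of length $\lceil\sqrt n\rceil$. By (2), a $y$-source containing $h$ misses at most $\lceil\sqrt n\rceil$ vertices of each segment. So it has more than $n/2$ vertices, as does the major source. Hence a drifter has at most one proper source, and its size exceeds $\lambda_0$.

By Lemma 4.5(c), a member of a contest or seed of level $j$ also has at most one proper source. It contains the site, and its size is at least $\lambda_j$. If both members of a contest have proper sources, their union is a source of $G_t$ by Lemma 3.3(c). This source is too large to be minor, so one of the two has at least $(n-k^2)/2$ vertices. Therefore
$$\text{at least one member of every contest is a starter.}\tag{3}$$

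All members visit only shared vertices, so they are childless. Consequently there are at most $k$ particles, $\Psi_t\le2k$, and $G_t$ is not a circle if $\Psi_t>0$.

*Step 2: Updating the list.* The following rules give the *nominal* list for time $t+1$. Contests that would have level $r$ or more are omitted.

- A drifter who does not revise is kept. A contest in which nobody revises is kept, with its level raised by one. All other old particles are removed.
- A player who revises and has no proper source becomes a drifter.
- Suppose that a member revises and has a proper source $C$. Let $i$ be least with $|C|\ge\lambda_i$, and let $z$ be her draw from $C$. She and $z-1$ form a contest of level $i+2$ at $z$.
- Suppose that a non-member revises and has a proper source of size at least $\lambda_0$. Fix one such source in advance, put $i=0$, and let $z$ be her draw from it. Then $z-1$ forms a seed at $z$.

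Call a probe *tracked* if it is to create a particle. Some nominal particles have to be struck off, and we now say which.

Reveal who revises, and then reveal the probes one at a time. The *current sites* are those of the kept contests and of the tracked probes revealed so far, excluding particles already struck off. The *zone* of a site $z$ whose nominal level is $j$ is $[z,z+Q\lambda_j]$. A probe is an *accident* in either of two cases.

- It lands in the zone of a current site. The particle at that site is then struck off.
- It is tracked and lands at $z$, and either $z$ or $z-1$ is not $(i+1)$-clear at time $t$, or an earlier probe of this period has landed in the zone of $z$.

A tracked probe that is an accident creates no particle. We also strike off a drifter who has gone $A$ periods without revising, and count this as an accident.

The zones of current sites are disjoint. To see this, note that old sites are marked, that a zone contains no mark except possibly its own site, and that the two cases above exclude the remaining overlaps. So an accident costs at most two particles, of total value less than $3$.

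We check that the remaining particles have the required properties. A remaining site of nominal level $j$ was $(j-1)$-clear at time $t$, and no probe landed in the rest of its zone. By Lemma 4.5(d) it is $j$-clear at time $t+1$, and the members of a kept contest are $j$-attached.

Consider a new site $z$. A member who probed it now visits only $z$ and vertices of $M(G_t)$, so she is attached by (R2). By Lemma 4.5(b), the only proper source of $z-1$ was $\{z\}$. If $z-1$ has revised, she is therefore attached by (R2). If not, she is attached by (R1) and the $(j-1)$-clearness of $z-1$, used with $l=r$. The site is shared, since it is visited by $z-1$ and by the player who probed it. Finally, $z-1$ was neither a member nor a starter at time $t$. So no player belongs to two particles.

*Step 3: Accidents are rare.* If the source of a probe meets the zone of a current site of nominal level $j$, it has more than $\lambda_{j-1}$ vertices by Lemma 4.5(a). The probe lands in that zone with probability at most $(Q\lambda_j+1)/\lambda_{j-1}\le2/Q$. Likewise, the zone of a tracked probe contains a given vertex with probability at most $2/Q$.

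Together with Lemma 4.6, this shows that each probe is an accident with conditional probability at most $k^{15}/Q=k^{-25}$. There are at most $2k^{19}$ probes in all. The probability that at least $s$ of them are accidents is thus at most $(2k^{-6})^s$.

Drifters are created at most $k^6$ times. We may draw a player's waiting time until her next revision at the moment when she revises, independently of all earlier draws. It exceeds $A$ with probability at most $(1-\nu)^A\le k^{-10}$. So the probability that at least $s$ drifters are struck off is at most $k^{-4s}$.

*Step 4: The value tends to grow.* A *unit* is a particle, or a starter who is not a member. Such a starter has value $0$. The *increment* of a unit is the nominal value that it produces, minus its present value. Given the past, the increments lie in $[-3,3]$ and are independent, since each depends only on which of the unit's players revise.

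A drifter without a proper source has increment $0$. Call all other units *active*. We claim that each active unit has expected increment at least $\gamma=\nu^3/4$. For a drifter with a proper source, the expectation is at least $\nu(w_2-1)=\gamma$. For a seed it is at least $\nu w_4-\nu/2=\nu/2$. For a starter who is not a member it is at least $\nu^2/2$.

Now take a contest of level $j$ with members $y$ and $y'$. By (3) we may assume that $y$ is a starter. Put $x=w_{j+2}$, so that $w_j-\nu^2/4\le x\le1$. If $y$ revises, she produces a value of at least $1$. If $y'$ revises, she produces at least $x$. If neither revises, the contest retains at least $x$. So the expected nominal value is at least
$$\begin{aligned}\nu_y+\nu_{y'}x+(1-\nu_y)(1-\nu_{y'})x&=x+\nu_y(1-x)+\nu_y\nu_{y'}x\\&\ge x+\nu^2\ \ge\ w_j+\tfrac34\nu^2.\end{aligned}$$
This proves the claim. The gain comes from the possibility that both members revise at once.

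Let $D_t$ be the sum of all increments before time $t$. Let $N_t$ be the number of active units, summed over the periods before $t$. With $\theta=\gamma/18$, the increment $\Delta$ of an active unit satisfies
$$\mathbb E\,e^{-\theta\Delta}\le1-\theta\gamma+9\theta^2\le e^{-\theta\gamma/2}.$$
Hence $\exp(\theta(\gamma N_t/2-D_t))$, stopped as above, is a supermartingale.

*Step 5: Conclusion.* Let $m\ge1$ be the number of starters in $G_0$. Then $N_t\ge m$ for $t\ge1$. By the maximal inequality for nonnegative supermartingales [5], with probability at least $1-e^{-\theta\gamma m/8}$ we have
$$D_t\ge\gamma N_t/2-\gamma m/8\quad\text{for all }t.$$
By Step 3, there are at most $\gamma m/24$ accidents with probability $1-o(1)$. Both events are overwhelmingly likely if $m\ge\sqrt k$.

Suppose that both events occur and that all periods are regular. Then, for as long as the networks are tame,
$$2k\ \ge\ \Psi_t\ \ge\ \gamma N_t/2-\gamma m/4\ \ge\ \gamma N_t/4\ >\ 0\qquad(1\le t\le k^5).$$
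In particular none of these networks is a circle.

It remains to exclude the possibility that $G_0,\dots,G_{k^5}$ are all tame. In that case at most $8k/\gamma$ periods have an active unit, so some $k^3+1$ consecutive periods have none. In each of them the list is nonempty and consists of drifters without proper sources. Every player has at least one source, so the network has a minor source. Also, nobody has a proper source of size $\lambda_0$ or more. These networks are therefore all quiet. By Lemma 4.7, it is overwhelmingly likely that this does not happen.

The proposition follows, with $\delta_0=(1-e^{-\theta\gamma/8})/2$. ■

*Proof of Theorem 4.1.* Suppose that $G_t$ is not tame. We claim that it is overwhelmingly likely that another network which is not tame occurs before any circle.

If $L(G_t)\le k$, this is Lemma 4.3(b). Otherwise, by Lemma 4.3(a), we may assume that $G_{t+1}$ is tame with $L(G_{t+1})\ge k^{3/4}$. By Lemma 4.4(b) and (a), it is overwhelmingly likely that within two more periods we reach a network that is not tame or has at least $\sqrt k$ starters. The networks on the way have $L>0$ or $\rho>0$, so they are not circles. Proposition 4.8, applied from that time on, proves the claim.

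Apply the claim $\lceil\exp(n^\alpha)\rceil$ times, using the strong Markov property. Since $\sqrt k$ is of order $n^{3\alpha/2}$, we obtain
$$\mathbb P(\tau\le\exp(n^\alpha))\le\lceil\exp(n^\alpha)\rceil\exp(-\kappa\sqrt k)\le\exp(-n^\alpha)$$
for every $G_0$ that is not tame. This includes the networks in (b).

For (a), it remains to consider a tame $G_0$ that is not a circle. By Lemma 4.4(c) and (a), with probability at least $\nu^2/3$ we reach, before any circle, a network that is not tame or has a starter. Proposition 4.8 and the preceding paragraph give (a), with $\delta=\nu^2\delta_0/4$. ■

### Growth and mistakes

Theorem 4.1 already covers the meeting of two circles. To model expansion, begin with a circle of three players. Whenever the present players have formed a circle, add a newcomer without links, until there are $n$ players.

**Corollary 4.9.** *Under the assumptions of Theorem 4.1 and for large $n$, expansion to a circle of $n$ players takes more than $\exp((n/2)^\alpha)$ periods with probability at least $1-(1-\delta)^{n/2}$.*

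*Proof.* Apply Theorem 4.1(a) at each stage with more than $n/2$ players. There are at least $n/2$ such stages. ■

Suppose next that in each period each player independently makes a *mistake* with probability $\varepsilon$, adopting a uniformly random strategy. For fixed $n$, Proposition 3.1 implies that the stationary distribution concentrates on circles as $\varepsilon\to0$. But mistakes must be very rare for this to matter.

**Corollary 4.10.** *Under the assumptions of Theorem 4.1, let $n$ be large and $\varepsilon\ge\exp(-n^\alpha)$. For every initial network and every $t\ge\exp(n^\alpha)$, the probability that $G_t$ is a circle is at most $3\exp(-n^\alpha)$.*

*Proof.* Except with probability $e^{-n/2}$, a mistake occurs in the last $\lfloor\exp(n^\alpha)\rfloor$ periods before $t$. Condition on when and by whom mistakes are made. Take the last period before $t$ with a mistake, and a player $y$ who makes one in it. Given the choices of the others, the vertices other than $y$ are private independently, each with probability at most $1/2$. So the resulting network has $L\ge\sqrt n$, except with probability exponentially small in $n$. Apply Theorem 4.1(b) to the remaining periods. ■

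## 5. Information transfer by taking turns

When players take turns, two visitors cannot abandon the same vertex at once. A connected network then stays connected, and its number of links cannot rise. We have to show that this number falls quickly.

The *excess* $e$ of a connected network is its number of links minus $n$. The circles are the connected networks with $e=0$.

**Lemma 5.1.** *If $G$ is minimal with excess $e$, the next network is connected but not minimal with probability at least $e^2/(4n^2)$.*

*Proof.* Since $G$ is minimal, each player $y$ visits exactly one vertex of each $y$-source, and no other vertex.

For a link $u\to v$, let $R(u,v)$ be the set of vertices that can be reached from $u$ without this link. By minimality $v\notin R(u,v)$, and $u\to v$ is the only link that leaves $R(u,v)$. If $u'\ne u$ also visits $v$, then $u'\notin R(u,v)$ and $u\notin R(u',v)$. So no link leaves $R(u,v)\cap R(u',v)$. As $G$ is connected,
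$$R(u,v)\cap R(u',v)=\emptyset.\tag{4}$$

Call a pair $(y,v)$ *useful* if $v$ lies in a $y$-source and has a visitor $u\ne y$ with $y\in R(u,v)$. If $y$ revises and draws $v$, the link $u\to v$ becomes redundant. We show that there are at least $e^2/4$ useful pairs.

Group the links entering each vertex into disjoint pairs, leaving at most one over. Do the same for the links leaving each vertex. This gives at least $e/2$ entering pairs and at least $e/2$ leaving pairs.

Take an entering pair $y\to z$, $y'\to z$ and a leaving pair $u\to v$, $u\to v'$. Let $C$ and $C'$ be the $y$-source and the $y'$-source containing $z$. By Lemma 3.3(c), $C\cup C'=V$. If $u=y$, at most one of $v,v'$ lies in $C$, so one lies in $C'$; the case $u=y'$ is symmetric. In all cases we can therefore choose the names so that $u\ne y$ and $v\in C$. Then $u\in C$.

If $y\in R(u,v)$, the pair $(y,v)$ is useful. Otherwise a simple path from $u$ to $y$ begins with $u\to v$, so $y\in R(u,v')$. A simple path from $v'$ to $u$ stays in $R(u,v)$ and hence avoids $y$. Since $u\in C$, this gives $v'\in C$, and $(y,v')$ is useful.

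The useful pair just obtained determines $C$, hence the link $y\to z$, and hence the entering pair. By (4) it also determines $u$, and hence the leaving pair. So there are at least $e^2/4$ useful pairs.

Finally, suppose that $y$ is the first entry of $s_y$ useful pairs. Her sources are disjoint, so in one of them the corresponding vertices make up a fraction of at least $s_y/n$. A useful draw therefore occurs with probability at least $\sum_y s_y/n^2$. ■

**Theorem 5.2.** *Let $n\ge3$ and $0<c<1$, and suppose that the players take turns with uniform tie-breaking. Then $\mathbb E\tau=O(n^2\log n)$, uniformly over all initial networks. For some initial network, $\mathbb E\tau\ge n(n-1)/8$.*

*Proof.* A player who has just revised reaches everyone. She continues to do so, since a later reviser remains reachable and herself reaches everyone. So the network is permanently connected once everyone has revised. This takes $O(n\log n)$ expected steps.

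In a connected network, $y$ visits every $y$-source. If there are $d_y$ of them, a revision reduces her number of visits to $d_y$. Each player has at most one source of size $n/2$ or more. In each smaller $y$-source, choose a vertex that $y$ visits. By Lemma 3.3(c) the chosen vertices are all distinct. Hence $\sum_y d_y\le2n$. While there are at least $3n$ links, their number therefore falls by at least one per step on average. After at most $n^2$ expected steps we have $e<2n$.

Now fix $e\ge1$, and consider the time spent at excess $e$. If the network is not minimal, some player has a redundant link, and $e$ falls when she revises. So at most $n$ expected steps are spent in such networks.

At most $2e$ links enter shared vertices, and a player with none of these links does not change her strategy when she revises. The owner of a redundant link is among the remaining players. Thus, whenever the process enters a network that is not minimal, the next change lowers $e$ with probability at least $1/(2e)$. The expected number of spells in minimal networks of excess $e$ is consequently at most $2e+1\le3e$. By Lemma 5.1, each spell has expected length at most $4n^2/e^2$. The expected remaining time is at most
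$$\sum_{e=1}^{2n}\Big(n+\frac{12n^2}{e}\Big)=O(n^2\log n).$$

For the lower bound, consider networks of the following form. Two paths lead from $u$ to $z$, with $p\ge1$ and $q\ge1$ interior vertices. A third path, containing the other $n-p-q\ge1$ vertices, leads from $z$ back to $u$; we allow $z=u$. Only the two visitors of $z$ can change their strategies. A revision by the one on the first path leaves $p$ fixed and makes $q$ uniform on $\{0,\dots,n-p-1\}$. The other case is symmetric.

Stop the process when $p$ or $q$ becomes $0$; no circle occurs before this. The transition matrix on the $\binom{n-1}{2}$ admissible pairs $(p,q)$ is symmetric and substochastic. If we start from the uniform distribution, the mass of each pair therefore never exceeds $1/\binom{n-1}{2}$. The probability of stopping at any given step is then at most
$$\frac2n\cdot\frac{n-2}{\binom{n-1}{2}}=\frac4{n(n-1)}.$$
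So the expected stopping time is at least $n(n-1)/8$, and the same holds for some fixed initial network. ■

**Remark 5.3.** The lower bound on the revision probabilities in (1) cannot simply be dropped. Suppose that $\nu_y=n^{-4}$ for all $y$. Among any $O(n^2\log n)$ successive periods in which someone revises, with probability $1-o(1)$ none has two revisers. Theorem 5.2 and Markov's inequality, applied repeatedly, give $\mathbb E\tau=O(n^5\log n)$.

## 6. Discussion

Huttegger and Skyrms explain success and failure in information transfer by what individual agents know and compute. Our results show that a further factor can be decisive. The agents of Sections 4 and 5 have the same complete information and use the same choice rule. They differ only in when they act. Taking turns at random gives polynomial time, while independent revision at any fixed rate strictly between $0$ and $1$ does not.

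The role of indifference is worth noting. Random choice among best responses is what frees the players from inefficient equilibria, as is emphasized in [9]. Under simultaneous revision, it also creates new defects faster than it removes old ones. Each of two players reasonably relies on a link that the other is about to give up.

The same contrast governs the growth of circles. By Theorem 5.2, agents who take turns can merge two circles in $O(n^2\log n)$ expected steps, and can build a circle one newcomer at a time in $O(n^3\log n)$. Under the assumptions of Theorem 4.1, every arrival at a large circle carries a fixed risk of a very long disruption. An explanation of large circles by growth therefore needs something beyond these simultaneous best responses, such as a convention about who may move or about how ties are broken.

The results have limits. Our exponent $\alpha$ is very small and depends on $\nu$, so the proof gives no useful numerical bound for groups of laboratory size. We suspect that the true time is exponential in $n$, but have not proved this. Theorem 4.1 concerns exact efficiency, and does not measure the payoff lost in the meantime. Nor does it treat other tie-breaking rules, or fictitious play with a long memory. Finally, it would be interesting to find the revision rate, between $n^{-4}$ and a constant, at which polynomial convergence breaks down.
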